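\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{defi}{Definition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}[lemm]{Corollary}
\newtheorem{theo}[lemm]{Theorem}

\newcommand{\qi}{q_{\mathrm{I}}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\dmin}{\mathit{dmin}}
\newcommand{\dmax}{\mathit{dmax}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\belief}{\mathcal{B}}
\newcommand{\down}{{\downarrow}}
\newcommand{\fast}{\mathit{fast}}
\newcommand{\slow}{\mathit{slow}}

\begin{document}
\title{The Memory Cost of Serving Several Levels\\ of Interval Predictability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partially observable discrete event system may be $(i,j)$-predictable for several incomparable pairs $(i,j)$, called levels: its faults can be announced early but vaguely, and also late but precisely. We study how many states a deterministic predictor needs in order to serve several levels at once. For a fixed finite set of levels we show that, up to an additive constant, the logarithm of this number is a monotone subadditive function of the subset served, and that every such function occurs on a system whose size is linear in its largest value. We also show that $O(3^{n/3})$ states suffice for all the levels of an $n$-state system. If each level alone can be served with $M\ge n^2$ states, the worst case for all levels together is $3^{n/3-\Theta(n/\log M)}$, up to constant factors. The systems that reach this bound have $O(n^2)$ observable events.
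\end{abstract}

\section{Motivation}

An $(i,j)$-predictor warns of every fault at a moment when it can guarantee that the fault is between $i$ and $j$ observations away. Grastien \cite{Gra15} introduced this notion and observed that one pair $(i,j)$, or \emph{level}, is not always enough. In his aircraft example an early warning is needed to adapt the flight path, and a precise one to decide on a landing. He showed which levels imply which others, and built an optimal predictor that serves all the levels of a system. That predictor has up to $2^n$ states for a system with $n$ states.

This leaves a design question open. Suppose that we have a small predictor for each level of interest. All of them watch the same system and count down to the same fault, so one may hope that they can share most of their memory. We determine how far this hope is justified, for deterministic predictors.

Our first contribution is a complete list of the laws that govern memory. There are two evident ones: a predictor can be adapted to weaker levels at constant cost in bits, and two predictors can run side by side. We prove that, for any fixed finite set of levels and up to an additive constant number of bits, there is no other law (Theorem~\ref{th:profiles}). For instance, there are systems and triples of levels for which any two levels cost about as many bits as one, while the three together cost twice as many.

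Our second contribution takes the size of the system into account. All levels can be served together with $O(3^{n/3})$ states (Theorem~\ref{th:all}), although the optimal predictor may need $\Omega(2^n)$. This bound is tight, and it is almost reached by systems in which every single level is cheap. If each level has a predictor with $M\ge n^2$ states, the worst case for all levels together is $3^{n/3-\Theta(n/\log M)}$ up to constant factors, when the alphabet may grow with $n$ (Theorem~\ref{th:cheap}). For two incomparable levels we give the exact set of possible exponents (Corollary~\ref{co:two}).

Section~\ref{sec:prelim} recalls the framework. Section~\ref{sec:memory} defines memory and proves the two laws. Section~\ref{sec:bounds} contains the bounds and constructions, and Section~\ref{sec:related} compares them with earlier work.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Systems and Faults}

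We use the model of \cite{Gra15}. A \emph{system} is a deterministic finite state machine $\langle Q,\Sigma,T,\qi,\Sigma_{\mathrm o}\rangle$ with initial state $\qi$ and observable events $\Sigma_{\mathrm o}\subseteq\Sigma$. It comes with a set $F\subseteq Q\setminus\{\qi\}$ of faulty states, which no transition leaves. Every state has an outgoing transition, and every infinite path contains infinitely many observable events. A \emph{trace} is the label of a path from $\qi$; it is \emph{faulty} if the path meets $F$.

The observation $\obs(u)$ is obtained by erasing the unobservable events of $u$. The \emph{belief state} $\belief(o)$ is the set of states reached by the traces $u$ with $\obs(u)=o$. We write $q\sim q'$ if some belief state contains both $q$ and $q'$.

Let $\dmin(q)$ be the least number of observations on a path from $q$ to $F$, or $\infty$ if there is no such path. Let $\dmax(q)$ be $0$ if $q\in F$, and otherwise one plus the supremum of the number of observations on the paths from $q$ that avoid $F$. The value $\dmax$ never increases along a path.

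An \emph{interval} is a pair $(x,y)$ with $x\le y$ in $\mathbb N\cup\{\infty\}$, identified with the set of values from $x$ to $y$. The interval $(x,y)\ominus1$ is obtained by decrementing each bound other than $0$ and $\infty$. We put $\dist(q)=(\dmin(q),\dmax(q))$. For a non-empty set $Z$ of states, $\dist(Z)$ is the smallest interval containing $\dist(q)$ for all $q\in Z$. If a path with exactly one observation leads from $q$ to $q'$, the definitions give
\begin{equation}\label{eq:step}
\dist(q')\subseteq\dist(q)\ominus1 .
\end{equation}

\subsection{Predictors and Levels}

A \emph{predictor} maps sequences of observations to intervals in such a way that $\dist(q)\subseteq P(o)$ for all $q\in\belief(o)$. This is equivalent to the original definition \cite[Lemmas 2 and 4]{Gra15}. The \emph{optimal predictor} is $P^\star(o)=\dist(\belief(o))$.

\begin{defi}
A \emph{level} is a pair $(i,j)$ of integers with $1\le i\le j$. Its \emph{lead} is $i$ and its \emph{width} is $j-i$. A predictor $P$ \emph{serves} the level if every infinite faulty trace has a prefix $u$, called an \emph{alarm}, with $P(\obs(u))\subseteq(i,j)$. The system \emph{has} the level if some predictor serves it.
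\end{defi}

We write $\ell\preceq\ell'$, and say that $\ell$ is \emph{weaker} than $\ell'$, if the lead of $\ell$ is at most that of $\ell'$ and the width of $\ell$ is at least that of $\ell'$. A system that has a level has all the weaker ones \cite[Lemma 1]{Gra15}. We also need one direction of the characterisation of predictability in \cite{Gra15}, and include its proof.

\begin{lemm}\label{le:pair}
If the system has level $(i,j)$, then $\dmin(\qi)\ge i$. Moreover, $q\sim q'$ and $\dmin(q)\le i$ imply $\dmax(q')\le j$.
\end{lemm}

\begin{proof}
An alarm must lead to a state with $\dmin\ge i$ and $\dmax\le j$. If $\dmin(\qi)<i$, a trace that reaches $F$ after $\dmin(\qi)$ observations visits no such state. This proves the first claim.

Let $u$ and $u'$ lead to $q$ and $q'$ with the same observation $o$. Extend $u$ to an infinite trace that is in $F$ after $\dmin(q)$ more observations. Its prefixes with more than $|o|$ observations lead to states with $\dmin<i$. Hence the observation of its alarm is a prefix of $o$. Some prefix of $u'$ has this same observation, and therefore leads to a state with $\dmax\le j$. It follows that $\dmax(q')\le j$.
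\end{proof}

\section{The Memory of a Set of Levels}
\label{sec:memory}

\subsection{Memory}

A \emph{machine} is a deterministic finite automaton over $\Sigma_{\mathrm o}$ with an interval attached to each state. It maps $o$ to the interval of the state reached by $o$, and this map is required to be a predictor. Nothing is required on sequences that the system cannot generate, so we leave the corresponding transitions and outputs unspecified.

\begin{defi}
The \emph{memory} $m(S)$ of a set $S$ of levels is the least number of states of a machine that serves every level of $S$.
\end{defi}

The optimal predictor is a machine, so $m(S)$ is finite whenever the system has all the levels of $S$. The constant output $(0,\infty)$ shows that $m(\emptyset)=1$.

\begin{lemm}\label{le:product}
$m(S\cup S')\le m(S)\,m(S')$.
\end{lemm}

\begin{proof}
Run two machines in parallel and output the intersection of their intervals. Both intervals contain $\dist(q)$ for every $q$ in the belief state, hence so does their intersection. An alarm of either machine is an alarm of the product.
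\end{proof}

\begin{lemm}\label{le:weaken}
Suppose that $j\le H$ for all $(i,j)\in S$, and that every level of $S'$ is weaker than some level of $S$. Then $m(S')\le(H+2)^2\,m(S)$.
\end{lemm}

\begin{proof}
Take a machine $P$ that serves $S$. Replace every lower bound above $H$ in its outputs by $H$, and every upper bound above $H$ by $\infty$. The machine still serves $S$. Define
\[
P'(\varepsilon)=P(\varepsilon),\qquad P'(oe)=P(oe)\cap\big(P'(o)\ominus1\big).
\]
By (\ref{eq:step}), $P'$ is a predictor. It is computed by storing the state of $P$ and the current output, which takes at most $(H+2)^2$ values. Let $(i',j')\preceq(i,j)\in S$ and $s=i-i'$. Then $s$ observations after an alarm of $P$ for $(i,j)$, the output of $P'$ is contained in $(i-s,j-s)\subseteq(i',j')$.
\end{proof}

Fix a finite non-empty set $\Lambda$ of levels. For any set $S$ of levels, let $\down S$ be the set of levels of $\Lambda$ that are weaker than some level of $S$. The two lemmas suggest the following definition.

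\begin{defi}
A real function $f$ on the subsets of $\Lambda$ is \emph{admissible} if $f(\emptyset)=0$ and it is
\begin{itemize}
\item \emph{monotone}: $f(S)\le f(S')$ whenever $S\subseteq\down S'$, and
\item \emph{subadditive}: $f(S\cup S')\le f(S)+f(S')$.
\end{itemize}
\end{defi}

\subsection{Discussion}

The aircraft example of \cite{Gra15} asks for levels such as $(30,10\,000)$ and $(15,240)$. These are incomparable. Their joint memory lies between the larger of their two memories and the product of the two. We shall see that it can lie anywhere in that range.

The size of the optimal predictor says little about this question. Consider a system with states $\qi,y,x_0,\dots,x_{N-1},c_2,c_1,c_0$, where only $c_0$ is faulty, and the following transitions.
\begin{itemize}
\item Event $\mathit{add}$ leads from $\qi$ to $y$ and loops on every $x_r$. From $y$, two unobservable events lead to $\qi$ and to $x_0$.
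\item Event $\mathit{rot}$ loops on $\qi$ and leads from $x_r$ to $x_{r+1\bmod N}$.
\item Event $\mathit{test}$ leads from $x_0$ to $c_1$ and from $\qi$ to $c_2$.
\item Event $a$ leads from $c_2$ to $c_1$, from $c_1$ to $c_0$, and from $c_0$ to itself.
\end{itemize}
The four named events are observable. With $\mathit{add}$ and $\mathit{rot}$, the states $x_r$ in the belief state can be made any subset of the ring. Two different subsets are told apart by rotating a difference to position $0$ and observing $\mathit{test}$: then $P^\star$ is $(1,2)$ for one and $(2,2)$ for the other. A machine for $P^\star$ thus needs $2^N=2^{|Q|-5}$ states.

On the other hand $\dist(x_0)=(2,\infty)$ and $c_1\sim c_2$. By Lemma~\ref{le:pair} the only possible levels are $(1,j)$ with $j\ge2$. A machine with two states serves them all: it outputs $(1,2)$ just after $\mathit{test}$, and $(0,\infty)$ at other times.

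\section{Bounding the Memory}
\label{sec:bounds}

We start with a general upper bound. We then describe a family of systems whose memory can be controlled level by level, and use it for all our lower bounds.

\subsection{Serving All Levels at Once}

The condition in Lemma~\ref{le:pair} involves only two states at a time. A predictor can therefore replace its belief state by a larger set of pairwise related states. We use the theorem of Moon and Moser \cite{MM65}: a graph with $N$ vertices has at most $3^{N/3}$ maximal cliques.

If the system has no faulty trace, or no level, one state serves all its levels. Otherwise Lemma~\ref{le:pair} shows that it has a largest lead.

\begin{theo}\label{th:all}
There is an absolute constant $c$ with the following property. If a system with $n$ states has a faulty trace and its largest lead is $h\ge1$, then one machine with at most $c\cdot3^{n/3-h/7}$ states serves all its levels.
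\end{theo}

\begin{proof}
Call \emph{clique} a non-empty set $Z$ such that $q\sim q'$ for all $q,q'\in Z$. For an interval $I$, let $R(I)$ be the set of reachable states $q$ with $\dist(q)\subseteq I$. For every clique $Z$ choose a clique $Z^+\supseteq Z$ that is maximal inside $R(\dist(Z))$. Notice that $\dist(Z^+)=\dist(Z)$.

The states of the machine are the sets $Z^+$, and the output of a state $C$ is $\dist(C)$. The initial state is $\belief(\varepsilon)^+$. Let $Z$ be the set of states reached from $C$ by the paths with observation $e$. If $Z$ is non-empty it is a clique, and $e$ leads from $C$ to $Z^+$. By induction the current state contains the belief state, so we have a predictor.

Let $(i,j)$ be a level of the system, and follow an infinite faulty trace. The lower bound of the output starts at $\dmin(\qi)\ge i$. By (\ref{eq:step}) it drops by at most one per observation, and it eventually becomes $0$. At some point the output is therefore $(i,y)$ for some $y$. The current clique contains a state with $\dmin=i$ and a state with $\dmax=y$, so $y\le j$ by Lemma~\ref{le:pair}. The level is served.

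It remains to count the states. For $1\le i\le h$, let $j(i)$ be the least $j$ such that the system has level $(i,j)$. Since weaker levels are inherited, $j(i)\le j(h)-(h-i)$. Let $Y$ be the largest finite value of $\dmax$ on a reachable state. The alarms just found for lead $h$ have $y\le Y$, so $j(h)\le Y$.

If a reachable state has $\dmin=x<\infty$, then the values $0,\dots,x$ of $\dmin$ all occur along a shortest path from it to $F$. Likewise the values $1,\dots,Y$ of $\dmax$ all occur along a longest path avoiding $F$ from a state with $\dmax=Y$. Hence, for each output $I=(x,y)$, the set $R(I)$ omits at least $s(I)$ states, where
\[
s(I)=\begin{cases}
\max(x,Y-y)&\text{if } y<\infty,\\
x&\text{if } x<y=\infty,\\
h+1&\text{if } x=\infty.
\end{cases}
\]
The last case uses $h\le\dmin(\qi)<\infty$.

If $x\ge h$, then $s(I)\ge h$. If $x<h$, put $i=\max(x,1)$. Lemma~\ref{le:pair} gives $y\le j(i)\le Y-h+i$, so $x+(Y-y)\ge h-1$. In all cases $s(I)\ge(h-1)/2$. At most $2s+3$ outputs have $s(I)=s$, and each of them belongs to at most $3^{(n-s)/3}$ states of the machine. The total is at most
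\[
\sum_{s\ge(h-1)/2}(2s+3)\,3^{(n-s)/3}=O\big(h\,3^{n/3-h/6}\big)=O\big(3^{n/3-h/7}\big).\qedhere
\]
\end{proof}

\subsection{Systems with Prescribed Memory}

The systems below have two parts. In the first, the observations write values in registers. In the second, the system counts down to a fault at a pace that depends on one register. We arrange that forgetting this register harms a chosen level $\ell$ and the levels stronger than $\ell$, but no other level.

Let $h$ be the largest lead and $W$ the largest width in $\Lambda$. For $\ell\in\Lambda$, write $i_\ell$ for its lead and $g_\ell$ for its width plus one. Let $\kappa$ be the largest number of levels of $\Lambda$ that have the same width. Give each $\ell\in\Lambda$ an index $\gamma(\ell)\in\{1,\dots,\kappa\}$ so that levels of equal width have different indices.

\paragraph{The countdown.}
There are $\kappa$ chains of states $c^\gamma_x$, with $0\le x\le h+W+1$. The states $c^\gamma_0$ are the faulty states. Every transition from $c^\gamma_x$ is observable and leads to $c^\gamma_{\max(x-1,0)}$, so $\dist(c^\gamma_x)=(x,x)$. The enabled events are as follows.
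\begin{itemize}
\item Each chain state has a \emph{private} event, which is enabled nowhere else.
\item For $\ell\in\Lambda$ and $i_\ell<x\le h$, the \emph{shared} event $e_{\ell,x}$ is enabled exactly in $c^{\gamma(\ell)}_x$ and $c^{\gamma(\ell)}_{x+g_\ell}$.
\end{itemize}
We put $\fast_\ell=c^{\gamma(\ell)}_h$ and $\slow_\ell=c^{\gamma(\ell)}_{h+g_\ell}$. Runs from these two states can look alike until the fast one is at distance $i_\ell$ from the fault, and no longer. Table~\ref{tab:count} gives an example.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
$\ell$ & Predictions on a fast run & Alarm for $(1,1)$ & Alarm for $(2,3)$\\\hline
$(1,1)$ & $(2,3),\ (1,2),\ (0,0)$ & no & yes\\
$(2,3)$ & $(2,4),\ (1,1),\ (0,0)$ & yes & no
\end{tabular}
\caption{The countdown for $\Lambda=\{(1,1),(2,3)\}$. The observer does not know whether it started in $\fast_\ell$ or $\slow_\ell$, and the run uses the shared events of $\ell$ for as long as possible.}
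\label{tab:count}
\end{table}

\paragraph{The registers.}
A \emph{bank} $\beta$ consists of a finite non-empty set $X_\beta$ of values, a loopless graph $G_{\beta,\ell}$ on $X_\beta$ for each $\ell\in\Lambda$, and a number $B_\beta\ge1$ of registers. We are given a finite non-empty family of banks and a set $\Lambda^\circ\subseteq\Lambda$ of \emph{blocked} levels.

Besides the chains, the system has states $\qi$, $z$, $z'$, and $[\beta,r,v]$ for $0\le r<B_\beta$ and $v\in X_\beta$. Fix a value $v_\beta\in X_\beta$ in each bank. Distinct unobservable events lead from $\qi$ to $z$, to $z'$, and to each $[\beta,r,v_\beta]$. All other events are observable.
\begin{itemize}
\item Event $\mathit{rot}_\beta$ leads from $[\beta,r,v]$ to $[\beta,r+1\bmod B_\beta,v]$.
\item Event $\mathit{write}_{\beta,v}$ leads from every $[\beta,0,v']$ to $[\beta,0,v]$.
\item The events above are the \emph{bank events}. They loop on $z$, on $z'$, and on every state $[\beta',r,v]$ where they have not just been defined.
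\item For each edge $\{v,v'\}$ of each $G_{\beta,\ell}$, oriented arbitrarily, a new \emph{test for $\ell$} leads from $[\beta,0,v]$ to $\fast_\ell$ and from $[\beta,0,v']$ to $\slow_\ell$.
\item For each $\ell\in\Lambda^\circ$, one more test for $\ell$ leads from $z$ to $\fast_\ell$ and from $z'$ to $\slow_\ell$.
\end{itemize}
This system satisfies the assumptions of Section~\ref{sec:prelim}. Its number of states is
\begin{equation}\label{eq:size}
\sum_\beta B_\beta|X_\beta|+\kappa(h+W+2)+3 .
\end{equation}
Every state outside the chains has $\dmax=\infty$.

After a sequence of bank events, the belief state contains exactly one state $[\beta,r,v]$ for each pair $(\beta,r)$. We call $v$ the \emph{content} of register $(\beta,r)$. By alternating writes and rotations, the registers can be given any contents.

For a set $S$ of levels, let $G_\beta(S)$ be the union of the graphs $G_{\beta,\ell}$ with $\ell\in\down S$. Write $\omega_\beta(S)$ for its clique number and $\chi_\beta(S)$ for its chromatic number. Finally put $\theta=\kappa(h+W+2)+h|\Lambda|$.

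\begin{lemm}\label{le:banks}
Let $S$ be a set of levels, all of lead at most $h$, with $\down S\cap\Lambda^\circ=\emptyset$. Then
\[
\prod_\beta\omega_\beta(S)^{B_\beta}\ \le\ m(S)\ \le\ \prod_\beta\chi_\beta(S)^{B_\beta}+\theta .
\]
\end{lemm}

\begin{proof}
We begin with the upper bound. Colour each $G_\beta(S)$ properly with $\chi_\beta(S)$ colours. During the bank events, the machine stores the colour of the content of each register and outputs $(0,\infty)$. These colours can be updated after a write or a rotation.

After a test, the machine stores a set $Z$ of chain states that contains the belief state, and outputs $\dist(Z)$. If the test is for $\ell\in\down S$, it belongs to an edge whose ends have different colours. The machine then knows which of $\fast_\ell$ and $\slow_\ell$ was entered, and $Z$ is that single state. If $\ell\notin\down S$, it takes $Z=\{\fast_\ell,\slow_\ell\}$. On each later event it replaces $Z$ by its set of successors under that event.

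We claim that $Z$ is always a singleton or a pair
\[
\{c^{\gamma(\ell)}_x,\,c^{\gamma(\ell)}_{x+g_\ell}\}\quad\text{with }\ell\notin\down S\text{ and }i_\ell\le x\le h .
\]
Indeed, an event enabled in both states of this pair is some $e_{\ell',x}$ where $\ell'$ has the same index and the same width as $\ell$. Then $\ell'=\ell$ and $x>i_\ell$, so the successor is again such a pair. Any other event gives at most one successor. Hence there are at most $\theta$ sets $Z$.

Let $(i,j)\in S$ and follow an infinite faulty trace. Just after its test, the lower bound of the output is at least $h\ge i$. It drops by at most one per observation and reaches $0$, so at some point it equals $i$. The output is then either $(i,i)$, or $(i,i+g_\ell)$ with $\ell\notin\down S$ and $i_\ell\le i$. In the second case $\ell\not\preceq(i,j)$ means that the width of $\ell$ is less than $j-i$, that is, $i+g_\ell\le j$. In both cases we have an alarm.

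We turn to the lower bound. Choose a largest clique in each $G_\beta(S)$, and consider all the ways of filling the registers with values from these cliques. For each of them fix a sequence of bank events that produces it. We show that a machine serving $S$ reaches different states on these sequences.

Suppose that two of them reach the same state. Their contents differ in some register of some bank $\beta$, and the two values are adjacent in $G_{\beta,\ell}$ for some $\ell\in\down S$. Append to both sequences the rotations that bring this register to position $0$, and then the test of this edge. We obtain two sequences $o$ and $o'$ that reach the same state of the machine, with $\fast_\ell\in\belief(o)$ and $\slow_\ell\in\belief(o')$.

Choose $(i,j)\in S$ with $\ell\preceq(i,j)$. Take a trace with observation $o$ that leads to $\fast_\ell$. Continue it with $e_{\ell,h},\dots,e_{\ell,i_\ell+1}$ and then with private events. This trace is faulty. Its alarm for $(i,j)$ leads to a state with finite $\dmax$, hence to some $c^{\gamma(\ell)}_x$, and $x\ge i\ge i_\ell$. The alarm therefore has observation $o\,o_1$, where $o_1=e_{\ell,h}\cdots e_{\ell,x+1}$ consists of shared events only.

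The machine gives the same output on $o'o_1$, and $c^{\gamma(\ell)}_{x+g_\ell}\in\belief(o'o_1)$. So $j\ge x+g_\ell\ge i+g_\ell$. The width of $(i,j)$ thus exceeds that of $\ell$, which contradicts $\ell\preceq(i,j)$.
\end{proof}

\subsection{Characterisation of the Memory}

To apply Lemma~\ref{le:banks} we need graphs whose unions have prescribed clique and chromatic numbers, for all sets of levels simultaneously. We give each set of levels its own block of coordinates. A level only asks to separate two values when every block that may be used for this level separates them.

\begin{lemm}\label{le:graphs}
Let $f$ be admissible and integer-valued. There are a prime $p$, a finite set $X$, and loopless graphs $(G_\ell)_{\ell\in\Lambda}$ on $X$ with the following property. For every $S\subseteq\Lambda$, the graph $G(S)=\bigcup_{\ell\in\down S}G_\ell$ has clique number and chromatic number $p^{f(S)}$.
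\end{lemm}

\begin{proof}
Take a prime $p\ge\sum_{S\subseteq\Lambda}f(S)$ and pairwise disjoint sets $E_S\subseteq\mathbb F_p$ with $|E_S|=f(S)$. Let $X$ be the set of functions from $\bigcup_SE_S$ to $\mathbb F_p$. Two functions are adjacent in $G_\ell$ if, for \emph{every} $S\subseteq\Lambda$ with $\ell\in\down S$, their restrictions to $E_S$ are different. The case $S=\{\ell\}$ excludes loops.

By construction, restriction to $E_S$ is a proper colouring of $G(S)$ with $p^{f(S)}$ colours.

It remains to find a clique of that size. This is trivial if $f(S)=0$. Otherwise consider the $p^{f(S)}$ polynomials over $\mathbb F_p$ of degree less than $f(S)$. Suppose that two different ones define functions that are equal or non-adjacent in $G(S)$. For each $\ell\in S$ there is then a set $S_\ell$ such that $\ell\in\down S_\ell$ and the polynomials agree on $E_{S_\ell}$. Let $\mathcal F$ be the family of these sets, without repetitions. We have $S\subseteq\down\bigcup\mathcal F$, and therefore
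\[
f(S)\le f\Big(\bigcup\mathcal F\Big)\le\sum_{S'\in\mathcal F}f(S')=\Big|\bigcup_{S'\in\mathcal F}E_{S'}\Big| .
\]
The polynomials agree on at least $f(S)$ points, which is impossible for their degree.
\end{proof}

The preceding lemmas together determine which memory requirements can occur.

\begin{theo}\label{th:profiles}
For every finite non-empty set $\Lambda$ of levels there is a constant $C$ such that the following holds.
\begin{enumerate}
\item For every system that has all the levels of $\Lambda$, there is an admissible function $f$ with
\begin{equation}\label{eq:close}
|\log_2m(S)-f(S)|\le C\qquad\text{for all }S\subseteq\Lambda .
\end{equation}
\item For every admissible function $f$, there is a system that has all the levels of $\Lambda$ and satisfies \textup{(\ref{eq:close})}. It has at most $C(1+f(\Lambda))$ states and at most $C$ observable events.
\end{enumerate}
\end{theo}

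\begin{proof}
For the first part put $f(S)=\log_2m(\down S)$. This function vanishes on $\emptyset$ and is monotone. It is subadditive by Lemma~\ref{le:product}, because $\down(S\cup S')=\down S\cup\down S'$. Lemma~\ref{le:weaken} gives $m(S)\le m(\down S)\le(H+2)^2m(S)$, where $H$ is the largest $j$ in a level of $\Lambda$. This proves (\ref{eq:close}).

For the second part, notice that the admissible functions form a cone defined by finitely many homogeneous linear inequalities with integer coefficients. Such a cone is generated by finitely many integer vectors \cite{Sch86}. The cone is not $\{0\}$, since it contains the function equal to $1$ on all non-empty sets. Fix non-zero integer generators $f_\beta$. For each of them let $p_\beta$, $X_\beta$ and $G_{\beta,\ell}$ be given by Lemma~\ref{le:graphs}. All these objects depend only on $\Lambda$.

Write $f=\sum_\beta\lambda_\beta f_\beta$ with $\lambda_\beta\ge0$. By monotonicity $f_\beta(\Lambda)\ge1$, so $\lambda_\beta\le f(\Lambda)$. Use one bank for each generator, with
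\[
B_\beta=\lfloor\lambda_\beta/\log_2p_\beta\rfloor+1
\]
registers, and no blocked level. Let $\mu(S)=\prod_\beta p_\beta^{B_\beta f_\beta(S)}$. Lemma~\ref{le:banks} gives $\mu(S)\le m(S)\le(1+\theta)\mu(S)$, and the choice of $B_\beta$ gives
\[
f(S)\le\log_2\mu(S)\le f(S)+\sum_\beta f_\beta(\Lambda)\log_2p_\beta .
\]
This proves (\ref{eq:close}). The number of states is $O(1+f(\Lambda))$ by (\ref{eq:size}). The observable events do not depend on the numbers $B_\beta$.
\end{proof}

The size of the system in the second part is optimal up to a factor depending on $\Lambda$, because $m(\Lambda)\le2^{|Q|}$. We illustrate the theorem with two choices of $f$.

First, let $\varphi\ge0$ be any function on $\Lambda$ that is non-decreasing for $\preceq$. Then $f(S)=\max_{\ell\in S}\varphi(\ell)$, with $f(\emptyset)=0$, is admissible. So the trade-off between lead, width and memory can have any monotone shape.

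Second, let the levels of $\Lambda$ be pairwise incomparable, and take $f(S)=b\lceil|S|/t\rceil$ for an integer $t\ge1$ and a real $b>0$. Up to an additive constant, any $t$ levels can then be served with $b$ bits, while any $t+1$ levels need $2b$ bits. For $t\ge2$, a level that was free to add to a small set becomes expensive to add to a larger one. Memory obeys no law of diminishing returns.

\subsection{The Worst Case}

For two levels, the two laws and Theorem~\ref{th:all} describe the situation completely, including the dependence on the size of the system.

\begin{coro}\label{co:two}
Let $\ell_1$ and $\ell_2$ be incomparable levels and let $\alpha_1,\alpha_2,\alpha\ge0$. There are systems with at most $n$ states, for all large $n$, such that
\[
m(\{\ell_1\})=\Theta(3^{\alpha_1n}),\qquad m(\{\ell_2\})=\Theta(3^{\alpha_2n}),\qquad m(\{\ell_1,\ell_2\})=\Theta(3^{\alpha n})
\]
if and only if $\max(\alpha_1,\alpha_2)\le\alpha\le\min(\alpha_1+\alpha_2,1/3)$.
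\end{coro}

\begin{proof}
The condition is necessary by the definition of $m$, Lemma~\ref{le:product} and Theorem~\ref{th:all}.

Conversely, take $\Lambda=\{\ell_1,\ell_2\}$, no blocked level, and three banks with three values each. The first bank has a triangle as its graph for $\ell_1$, the second for $\ell_2$, and the third for both levels. The other graphs have no edge. Give the banks $\lfloor\rho(n-d)\rfloor+1$ registers, where $\rho$ is respectively
\[
\alpha-\alpha_2,\qquad\alpha-\alpha_1,\qquad\alpha_1+\alpha_2-\alpha .
\]
These three numbers are non-negative and their sum is $\alpha\le1/3$. By (\ref{eq:size}) the system has at most $n$ states if $d$ is a large enough constant. Lemma~\ref{le:banks} gives the three estimates.
\end{proof}

In particular the bound $O(3^{n/3})$ is tight. It could still be that only systems with some expensive level come close to it. Our last result shows that this is not so.

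Let $\Phi(n,M)$ be the largest memory of the set of all levels of a system, over the systems with at most $n$ states in which every level has memory at most $M$.

\begin{theo}\label{th:cheap}
There is a constant $c'$ such that, for all large enough $n$ and all $M\ge n^2$,
\[
\frac n3-\frac{c'n}{\log_3M}-c'\ \le\ \log_3\Phi(n,M)\ \le\ \frac n3-\frac{n}{28\log_3M}+c' .
\]
The lower bound is reached by systems with $O(n^2)$ observable events.
\end{theo}

\begin{proof}
For the upper bound we may assume that the system has a faulty trace and a largest lead $h\ge1$. A machine that serves the $h$ levels $(i,j(i))$ from the proof of Theorem~\ref{th:all} serves all the levels of the system. By Lemma~\ref{le:product}, $M^h$ states suffice. If $h\le n/(4\log_3M)$, this is at most $3^{n/4}$, which is within the bound. Otherwise the bound follows from Theorem~\ref{th:all}.

For the lower bound put
\[
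b=\lfloor\log_3M\rfloor-1,\qquad k=\lceil n/(3b)\rceil+1,\qquad N=\lfloor(n-4k-5)/3\rfloor .
\]
Then $k\ge2$ and $k=O(n/\log n)$. For large $n$ we have $k\le N\le kb$.

Let $\Lambda$ consist of the levels $\ell_s=(s,2s-1)$ for $1\le s\le k$, and of the levels $(s,2s-2)$ for $2\le s\le k$. The latter are the blocked levels. Here $h=k$, $W=k-1$ and $\kappa=2$, so $\theta=2k^2+3k+2$. This is at most $M/2$ for large $n$.

Use $k$ banks with three values each. Bank $s$ has a triangle as its graph for $\ell_s$, and its other graphs have no edge. Distribute $N$ registers so that each bank receives between $1$ and $b$ of them. By (\ref{eq:size}) the system has $3N+4k+5\le n$ states. It has $O(k^2)$ observable events.

We first show that every level $(i,j)$ of this system satisfies $i\le k$ and $j\ge2i-1$. We have $\dist(z)=(k+1,\infty)$, so Lemma~\ref{le:pair} gives $i\le k$. The second inequality is trivial for $i=1$. For $i\ge2$, observe the test for the blocked level $\ell=(i,2i-2)$ and then all the shared events of $\ell$. This shows that $c^{\gamma(\ell)}_i\sim c^{\gamma(\ell)}_{2i-1}$, and Lemma~\ref{le:pair} gives $j\ge2i-1$.

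Now let $i\le k$ and $j\ge2i-1$. A level weaker than $(i,j)$ has lead at most $i$ and width at least $i-1$. The only level of $\Lambda$ that can meet both conditions is $\ell_i$. Lemma~\ref{le:banks} therefore gives
\[
m(\{(i,j)\})\le3^b+\theta\le M/3+M/2\le M .
\]
So the system has exactly these levels, and each of them has memory at most $M$.

Finally, Lemma~\ref{le:banks} applied to $S=\{\ell_1,\dots,\ell_k\}$ gives $m(S)\ge3^N$. Since $N=n/3-O(k)$ and $k=O(n/\log M+1)$, the lower bound follows.
\end{proof}

With $M=n^2$ we obtain systems in which every level has a predictor of quadratic size, while a predictor for all of them needs $3^{n/3-O(n/\log n)}$ states. The theorem also shows that the order of the term $n/\log n$ cannot be improved.

\section{Related Work}
\label{sec:related}

Predictability is due to Genc and Lafortune \cite{GL09}. Bounds on the time of the warning were considered by Brand\'an Briones and Madalinski \cite{BM11}, by Cassez and Grastien \cite{CG13} for timed systems, and by Yin and Li \cite{YL16} for decentralised observers. The closest work is that of Grastien \cite{Gra15}, from which we take the levels, their order, the distances and the optimal predictor. Lemma~\ref{le:weaken} is a quantitative form of his first lemma. These papers ask when a suitable predictor exists and how to build one. To our knowledge, the least memory needed for several levels together has not been studied before.

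The size of monitors has received more attention in diagnosis. Rintanen \cite{Rin07} proved that diagnosers can be exponentially large. Bertrand, Haddad and Lefaucheux \cite{BHL14} gave tight bounds for diagnosers of probabilistic systems, and also studied prediction in that setting. Haar et al.\ \cite{HHMS17} exhibited a trade-off between memory and delay in active diagnosis. Those results are worst-case bounds for one requirement. Theorem~\ref{th:profiles} instead describes all the trade-offs that can occur among a fixed set of requirements.

Replacing sets of states by maximal compatible sets goes back to Paull and Unger \cite{PU59}. Jir\'askov\'a and Pighizzini \cite{JP11} combined this idea with the Moon--Moser theorem to show that determinising a self-verifying automaton costs $\Theta(3^{n/3})$ states. The base $3^{1/3}$, and the use of disjoint triangles to reach it, come from \cite{MM65,JP11}. Theorem~\ref{th:all} adds that one machine can raise the alarms of all levels on time, and that a long lead lowers the bound. The second point is what makes Theorem~\ref{th:cheap} tight.

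The polynomials in Lemma~\ref{le:graphs} play the same role as in Reed--Solomon codes and in Shamir's secret sharing \cite{Sha79}. Theorem~\ref{th:profiles} may be compared with the classical question of which set functions are joint entropies. Entropies are submodular and satisfy further inequalities from four variables on \cite{ZY98}. The memory of predictors satisfies neither kind of constraint beyond monotonicity and subadditivity.

\section{Conclusion}

For a fixed finite set of levels, and up to a constant number of bits, weakening a predictor and running two predictors in parallel are the only general ways to relate the memory of different sets of levels. All the levels of a system can always be served with $O(3^{n/3})$ states, and knowing that each level is cheap barely improves this bound.

Several questions remain. The constant in Theorem~\ref{th:profiles} grows quickly with the set of levels, and we have not tried to optimise it. We do not know the analogue of Corollary~\ref{co:two} for three or more levels. The lower bound of Theorem~\ref{th:cheap} uses a growing alphabet and assumes $M\ge n^2$; fixed alphabets and smaller values of $M$ are open. It would also be interesting to characterise the memory of randomised and of decentralised predictors.

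\end{document}
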